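# The Optimal Running-Time Exponent for Multi-LLM Query Optimization under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dean, Zhang, Jasin and Liu (2026) ask how often each of $K$ large language models (LLMs) should be queried to identify one of $L$ labels at minimum cost. They give an asymptotic approximation scheme whose running time has an exponent of order $L^2$. We determine how far this exponent can be lowered for a common, sufficiently small error tolerance, assuming the Exponential Time Hypothesis (ETH). The answer depends on the bound $B$ on the log-likelihood ratios, which they treat as a regularity constant.

Fix any approximation ratio in $(1,2)$ and ignore factors polynomial in the input size. Suppose that $B=O(L^\beta\log L)$ and $\log K=O(L^\gamma\log L)$, with rational $\beta,\gamma\in[0,1]$ and large enough implied constants. Then the best possible running time is $\exp(L^{\min\{2,\,1+\beta+\gamma\}})$, up to polylogarithmic factors in the exponent. For unrestricted $K$, it is $\exp(L^{1\pm o(1)})$ when $B$ lies between a large constant and $o(\log L)$, and $\exp(L^{2\pm o(1)})$ once $B$ may be a large constant times $\log L$. The lower bounds hold for binary responses and unit costs. The matching algorithms are unconditional.

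*Keywords: large language models, query optimization, Chernoff information, Exponential Time Hypothesis*

## 1 Introduction

A firm that classifies a case by consulting several LLMs must decide how many responses to buy from each. Dean et al. (2026) formulate this decision as an integer program with one error constraint per label. They show that a Chernoff surrogate has asymptotically the same optimal cost, and they solve the surrogate by an asymptotic fully polynomial-time approximation scheme (AFPTAS).

That scheme is polynomial only for a fixed number $L$ of labels. It searches over a Chernoff tilting parameter for every pair of labels, and its dynamic program has a coordinate for every pair. The degree of the polynomial is therefore of order $L^2$. Diagnostic menus and product taxonomies can be long, so this dependence matters. The NP-hardness theorem of Dean et al. does not say whether it is necessary, because that theorem concerns exact optimization at constant tolerances. **This leaves two questions:**

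*(i) Must a near-optimal query planner spend time exponential in the number of label pairs?*

*(ii) If not always, which features of the models determine the exponent?*

### 1.1 Our Main Results and Contributions

All results concern a common error tolerance in the high-reliability regime of Definition 1.

**A lower bound for every ratio below two.** Under ETH, we show that the exponent $L^2$ cannot be improved in general, apart from logarithmic factors, for any fixed ratio $\rho<2$ (Theorem 1). This holds even when all likelihood ratios are bounded by a polynomial in $L$. The same construction gives a lower bound for each joint growth rate of $B$ and $\log K$ in Table 1. Ratios above two need only a single linear program.

**Two ways to avoid the quadratic exponent.** Some $(1+\varepsilon)$-optimal allocation uses only $O(BL\log L/\varepsilon^2)$ models (Theorem 2), and an example shows that order $BL$ models can be necessary (Proposition 2). Moreover, for fixed $\varepsilon$ and $B=o(\log L)$, near-optimal tilts for all pairs can be described with $L^{1+o(1)}$ bits in total, however many models there are (Theorem 3).

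**Matching approximation schemes.** These facts yield algorithms (Theorem 4) that meet the lower bounds in every row of Table 1.

| Log-likelihood bound | Number of models | Optimal running time |
|---|---|---|
| $B\le B_0(L)$, where $C\le B_0(L)=o(\log L)$ | unrestricted | $\exp(L^{1\pm o(1)})$ |
| $B\le C\log L$ | $K\le L^C$ | $\exp(\widetilde\Theta(L))$ |
| $B\le C\log L$ | unrestricted | $\exp(\widetilde\Theta(L^2))$ |
| $B\le CL^\beta\log L$ | $\log K\le CL^\gamma\log L$ | $\exp(\widetilde\Theta(L^{\min\{2,1+\beta+\gamma\}}))$ |

*Table 1. Time needed for a fixed ratio $\rho\in(1,2)$ under ETH, omitting factors polynomial in the input size. Here $\beta,\gamma\in[0,1]$ are rational and $C$ is a sufficiently large constant.*

### 1.2 Notations

Logarithms are natural. The symbol $\widetilde\Theta$ hides powers of $\log L$. We write $c_\Sigma$ and $c_{\min}$ for the sum and the minimum of the query costs, and $\pi_{\min}$ for the smallest prior probability. The law on $\{0,1\}$ with mean $a$ is $\mathrm{Ber}(a)$.

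## 2 Literature Review

**Query planning and controlled sensing.** The closest work is Dean et al. (2026), whose model and surrogate we use. Li et al. (2026) study sequential querying with two labels. For unit costs, the constant $1/V$ defined below is the optimal open-loop error exponent of Nitinawarat et al. (2013), so our bounds also apply to approximating that exponent. Tsitsiklis (1988) showed in decentralized detection that $L(L-1)/2$ distinct sensor rules are asymptotically sufficient. Theorem 2 gives a nearly linear count for bounded $B$ when a small loss is allowed. Our reduction to $V$ follows the change-of-measure argument of Shannon et al. (1967). We are not aware of earlier matching bounds on the time needed to approximate $V$.

**Sparsification and sketching.** Theorem 2 uses leverage-score sampling, as in Spielman and Srivastava (2011). Turning a sampling argument into an enumeration algorithm follows Lipton et al. (2003). Theorem 3 uses random-hyperplane sketches (Goemans and Williamson 1995, Charikar 2002). The additional work here is to apply these Euclidean tools to Chernoff exponents, which are asymmetric and are not squared distances.

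**Fine-grained hardness.** We start from the quasi-linear PCP of Bafna et al. (2024). Lemma 2 combines expander replacement (Papadimitriou and Yannakakis 1991) with decoding from functions of few coordinates, as in Austrin et al. (2017). We pack clauses into label pairs by a harmonious coloring (Lee and Mitchem 1987), a device that Agrawal et al. (2017) used to obtain a quadratic exponent for a graph contraction problem. Our setting has a further obstacle: a model that separates one pair of labels necessarily separates others. Controlling this effect produces the dependence on $B$ and $K$.

## 3 Model and Preliminary Analysis

There are $L\ge2$ labels with a positive prior $\pi$, and $K\ge2$ models. A query to model $m$ costs $c_m>0$. Under label $y$, it returns a symbol from a finite alphabet with strictly positive law $p_m(\cdot\mid y)$. Responses are independent given the label, and each pair of labels is distinguished by some model. Let $B\ge1$ bound all the values $|\log(p_m(\omega\mid y')/p_m(\omega\mid y))|$.

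A plan $r\in\mathbb Z_{\ge0}^K$ queries model $m$ exactly $r_m$ times and costs $c\cdot r$. It is *feasible* if the maximum-a-posteriori rule errs with probability at most $\alpha=e^{-\tau}$ under every label. For a pair $p=(y,y')$, a tilt $s\in[0,1]$ and an *allocation* $x\in\mathbb R_{\ge0}^K$, define

$$w_{m,p}(s)=-\log\sum_\omega p_m(\omega\mid y)^{1-s}p_m(\omega\mid y')^{s},$$

$$W_p(x;s)=\sum_m x_mw_{m,p}(s),\qquad E_p(x)=\max_{s\in[0,1]}W_p(x;s).$$

Reversing a pair replaces $s$ by $1-s$ and leaves $E_p$ unchanged. A plan is *surrogate-feasible* if

$$\sum_{y'\ne y}\ \min_{s\in[0,1]}\Big(\frac{\pi(y')}{\pi(y)}\Big)^se^{-W_{(y,y')}(r;s)}\le\alpha\qquad\text{for all }y. \tag{1}$$

Every surrogate-feasible plan is feasible (Dean et al. 2026, Theorem 2). Let $\mathrm{OPT}$ and $\overline{\mathrm{OPT}}$ be the minimum costs of a feasible and a surrogate-feasible plan. Both are governed by

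$$V=\min\{c\cdot x:\ x\ge0,\ E_p(x)\ge1\text{ for all pairs }p\}. \tag{2}$$

We call an allocation *admissible* if it satisfies the constraints in (2). The proofs of all results appear in the appendices.

**Lemma 1 (Basic properties).** Each $w_{m,p}$ is concave, vanishes at $0$ and $1$, and satisfies $0\le w_{m,p}(s)\le\min\{sB,\,2w_{m,p}(1/2)\}$. For every integer $k\ge1$, the grid $S_k=\{j/(2k):1\le j<2k\}$ satisfies
$$\max_{s\in S_k}W_p(x;s)\ge(1-1/k)E_p(x).$$

**Proposition 1 (Cost per unit of reliability).** Let $\tau\ge1$ and $\lambda=\log(L/\pi_{\min})$. If $x$ is admissible, then $\lceil(\tau+\lambda)x\rceil$ is surrogate-feasible. Furthermore, $V\ge c_{\min}/B$ and
$$(\tau-6\sqrt{B\tau})\,V\le\mathrm{OPT}\le\overline{\mathrm{OPT}}\le(\tau+\lambda)V+c_\Sigma .$$

For computational statements, the data are rational and $\alpha$ is a power of $1/2$. Let $N$ be the bit length of the input other than $\alpha$. "Time $F$" means time $F\cdot\mathrm{poly}(N,\tau)$.

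**Definition 1 (High-reliability approximation).** A deterministic algorithm is a *$\rho$-approximation* if, for some polynomial $q$, it returns a feasible plan of cost at most $\rho\,\overline{\mathrm{OPT}}$ whenever $\tau\ge q(N+e^B+c_\Sigma/c_{\min})$.

Some limit on the threshold is needed, since otherwise time polynomial in $\tau$ would permit exhaustive search. The definition is deliberately weak, which strengthens the lower bounds. Our algorithms meet a stronger guarantee at a smaller threshold.

### 3.1 Hardness Result

Fixing every tilt at $1/2$ turns (2) into a linear program. By Lemma 1 its value is at most $2V$, which is the classical comparison between Bhattacharyya distance and Chernoff information. Every fixed ratio above two is thus attainable in polynomial time.

For smaller ratios we assume ETH. By the sparsification lemma, ETH implies that 3-SAT with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ (Impagliazzo et al. 2001).

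**Theorem 1 (Running-time lower bounds).** Assume ETH. Fix $\rho\in(1,2)$ and rational $\beta,\gamma\in[0,1]$, and let $\theta=\min\{2,1+\beta+\gamma\}$. There is a constant $C$ such that the following hold, even for binary responses, unit costs and a uniform prior.

(a) On instances with $B\le CL^\beta\log L$ and $\log K\le CL^\gamma\log L$, no $\rho$-approximation runs in time $\exp(L^\theta/\log^CL)$.

(b) On instances with $B\le CL^\beta\log L$, no $\rho$-approximation runs in time
$$\exp(L^2/\log^CL)\cdot N^{L^{1+\beta}/\log^CL}.$$

(c) On instances with $B\le C$ and $K\le CL$, no $\rho$-approximation runs in time $\exp(L/\log^CL)$.

The hardness comes from the fact that all models share one tilt on each pair. Evidence that is useful near $s=0$ does not add to evidence that is useful near $s=1$. A pair can therefore act as a two-term disjunction, and $L$ labels have room for order $L^2$ disjunctions.

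Whether this room can be used depends on $B$ and $K$. In our construction, a model is attached to a label. It supplies evidence of order $B$ to the pairs it is meant to separate, and leaks $O(\log L)$ to the other pairs at that label. Each label can then host about $B/\log L$ choices of a model before the leakage matters. Each choice encodes up to about $\log K$ bits. Up to logarithmic factors, an instance thus holds a satisfiability problem of size $\min\{L^2,\,LB\log K\}$.

## 4 Query Design: Matching Upper Bounds

Problem (2) becomes easy once either the allocation or the tilts are known approximately. We bound the amount of information needed to specify each.

### 4.1 Sparse Allocations

**Theorem 2 (Few models suffice).** For every $\varepsilon\in(0,1]$, some admissible allocation of cost at most $(1+\varepsilon)V$ has $O(BL\log L/\varepsilon^2)$ nonzero entries.

The squared Hellinger distances between labels are values of a quadratic form of dimension $L$, so they can be preserved by sampling about $L$ models. Chernoff exponents exceed these distances by a factor of at most $O(B)$. The next example shows, without any complexity assumption, that this factor must be paid.

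**Proposition 2 (The factor $BL$ is necessary).** Let $\ell\ge2$ divide $L$, and let $B\ge3$. There is an instance with log-likelihood bound $B$ in which every admissible allocation with fewer than $L(\ell-1)/4$ nonzero entries costs at least $BV/(12\ell)$. In particular, for $B=24\ell$, any cost below $2V$ requires $\Omega(BL)$ models.

### 4.2 Short Lists of Tilts

A *tilt vector* $\mathbf s=(s_p)$ assigns a tilt to each pair $p=(y,y')$ with $y<y'$.

**Theorem 3 (A universal list).** For every $\varepsilon\in(0,1]$, there is a list $\mathcal F$ of tilt vectors that depends only on $L$, $\lceil B\rceil$ and $\varepsilon$ and has the following property. For every instance with these parameters and every admissible $x$, some $\mathbf s\in\mathcal F$ satisfies $W_p(x;s_p)\ge1-\varepsilon$ for all $p$. The size of $\mathcal F$ and the time to generate it are at most
$$\exp\big(e^{O(B/\varepsilon^3)}L\log^2L\big).$$

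The bound involves neither $K$ nor the response alphabets. For fixed $\varepsilon$ and $B=o(\log L)$, it is $\exp(L^{1+o(1)})$.

### 4.3 Approximation Scheme

**Algorithm 1.** Choose an integer $k=\Theta(1/\varepsilon)$ with a sufficiently large constant.

1. Run whichever of the following searches has the smallest time bound.
   - *Full grid.* For each tilt vector with entries in $S_k$, minimize $c\cdot x$ subject to $x\ge0$ and $W_p(x;s_p)\ge1$ for all $p$.
   - *Sparse allocations.* Enumerate the vectors $(n_m)\in\mathbb Z_{\ge0}^K$ with $\sum_m n_m\le(k+1)\lceil24k^2BL\log L\rceil$. Set $x_m=n_m/c_m$, and divide $x$ by $\min_p\max_{s\in S_k}W_p(x;s)$. Discard the vector if this quantity is zero.
   - *Short list.* Solve the linear program of the first search only for the tilt vectors of Theorem 3 with accuracy $1/k$.
2. Take the cheapest allocation $x$ found and return $\lceil(\tau+\lambda)x\rceil$.

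The first search is the tilt grid of Dean et al., with a coarser mesh and a linear program in place of their dynamic program. The other two remove the quadratic exponent.

**Theorem 4 (Approximation guarantee).** There is an absolute constant $C'$ such that the following holds for all $\varepsilon\in(0,1]$. If
$$\tau\ge C'\Big(\frac B{\varepsilon^2}+\frac\lambda\varepsilon+\frac{Bc_\Sigma}{\varepsilon c_{\min}}\Big),$$
then Algorithm 1 returns a surrogate-feasible plan of cost at most $(1+\varepsilon)\mathrm{OPT}$. It runs in time $\exp(O(\Psi))$, where
$$\Psi=\min\Big\{L^2\log\frac2\varepsilon,\quad\frac{BL\log L\log K}{\varepsilon^3},\quad e^{O(B/\varepsilon^3)}L\log^2L\Big\}.$$

Table 1 follows. Its first row combines the third term of $\Psi$ with Theorem 1(c). The other rows combine the first two terms with Theorem 1(a), where the third row uses $\beta=0$ and $\gamma=1$. Theorem 1(b) shows more: an algorithm cannot improve polynomially on the exponents of the first two searches even if it is allowed the product of the two improved running times.

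## 5 Conclusion

Under ETH, the quadratic exponent in the scheme of Dean et al. is necessary in the worst case, up to logarithmic factors, for every fixed ratio below two. It drops to nearly linear when $B=o(\log L)$, and also when $B$ and $\log K$ are both polylogarithmic in $L$. The bound on the log-likelihood ratios thus determines much of the computational difficulty of query planning.

Three matters remain open. For unrestricted $K$, we do not determine the exponent when $B$ is a small constant times $\log L$. We have not optimized the dependence on $\varepsilon$. Finally, our lower bounds apply automatically to the more general problem with label-dependent tolerances, but we prove the upper bounds only for a common tolerance.

## References

Agrawal A, Lokshtanov D, Saurabh S, Zehavi M (2017) Split contraction: The untold story. *STACS*.

Austrin P, Guruswami V, Håstad J (2017) $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.* 46.

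Bafna M, Minzer D, Vyas N (2024) Quasi-linear size PCPs with small soundness from HDX. With an appendix by Z. Yun. arXiv:2407.12762.

Charikar M (2002) Similarity estimation techniques from rounding algorithms. *STOC*.

Dean A, Zhang Z, Jasin S, Liu Y (2026) Multi-LLM query optimization. arXiv:2603.24617.

Dinur I (2007) The PCP theorem by gap amplification. *J. ACM* 54.

Goemans M, Williamson D (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Lee SM, Mitchem J (1987) An upper bound for the harmonious chromatic number of a graph. *J. Graph Theory* 11.

Li G, Liang J, Liu M, Lei Y, Jasin S, Yang F, Baxi P (2026) Sequential sampling for binary classification: Two LLMs are (almost) all you need. arXiv:2604.01086.

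Lipton R, Markakis E, Mehta A (2003) Playing large games using simple strategies. *ACM EC*.

Nitinawarat S, Atia G, Veeravalli V (2013) Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control* 58.

Papadimitriou C, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

Shannon C, Gallager R, Berlekamp E (1967) Lower bounds to error probability for coding on discrete memoryless channels I. *Inform. Control* 10.

Spielman D, Srivastava N (2011) Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Tsitsiklis J (1988) Decentralized detection by a large number of sensors. *Math. Control Signals Systems* 1.

# Appendices

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Concavity follows from the convexity of log-sum-exp. The endpoint values are immediate, and nonnegativity follows. The inequality $p_m(\omega\mid y')\ge e^{-B}p_m(\omega\mid y)$ gives $w_{m,p}(s)\le sB$.

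Let $F$ be concave with $F(0)=F(1)=0$. For $s\le s'\le1/2$,
$$F(s')\ge\frac{1-s'}{1-s}F(s)\ge\max\{\tfrac12,\,1-2(s'-s)\}\,F(s),$$
and a symmetric bound holds for $s\ge s'\ge1/2$. Taking $s'=1/2$ gives the factor two. Rounding a maximizer of $W_p(x;\cdot)$ to $S_k$ in the direction of $1/2$ gives the grid bound. ∎

### A.2 Proof of Proposition 1

**Upper bound.** For $r=\lceil(\tau+\lambda)x\rceil$, each term of (1) is at most $e^{-E_p(r)}/\pi_{\min}\le\alpha/L$. Rounding adds at most $c_\Sigma$ to the cost. Also, $1\le E_p(x)\le B\|x\|_1$ gives $V\ge c_{\min}/B$.

**Change of measure.** Let $r$ be feasible and fix $p=(y,y')$. Let $P_y,P_{y'}$ be the joint laws of the responses, and let $\Lambda=\log(P_{y'}/P_y)$. Write $W=W_p(r;\cdot)$, choose a maximizer $s^*\in(0,1)$, and put $E=W(s^*)$.

Under the probability law $P^*=e^EP_y^{1-s^*}P_{y'}^{s^*}$, the variable $\Lambda$ has mean $-W'(s^*)=0$ and variance $v=-W''(s^*)$. By Jensen's inequality,
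$$2\alpha\ge\sum_\omega\min\{P_y(\omega),P_{y'}(\omega)\}\ge e^{-E}\,\mathbb E^*e^{-|\Lambda|}\ge e^{-E-\sqrt v}. \tag{3}$$

**Variance bound.** For a single response, the tilted law at $s$ is pointwise at least $e^{-2B|s-s^*|}$ times the tilted law at $s^*$. Since $\mathrm{Var}\,Z=\min_a\mathbb E(Z-a)^2$, the variances of its log-likelihood ratio obey the same inequality. Summing over responses gives $-W''(s)\ge e^{-2B|s-s^*|}v$.

One endpoint of $[0,1]$ is at distance $d\ge1/2$ from $s^*$. Apply Taylor's formula in that direction and keep only $u\le1/(4B)$:
$$E=\int_0^d(d-u)\big(-W''(s^*\pm u)\big)\,du\ge\frac1{4B}\cdot\frac14\,e^{-1/2}v\ge\frac v{27B}.$$

If $E<\tau$, then (3) yields $E\ge\tau-\log2-\sqrt{27B\tau}$. In all cases, therefore, $E_p(r)\ge\tau-6\sqrt{B\tau}$. The lower bound follows because $E_p$ is positively homogeneous. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Clause systems

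A *clause system* has a set $U$ of variables with values in a finite alphabet $\Sigma$. A clause $(u,A;u',A')$, with $u\ne u'$ and $A,A'\subseteq\Sigma$, is satisfied by an assignment $\sigma$ if $\sigma(u)\in A$ or $\sigma(u')\in A'$. Clauses are not repeated. Two variables are *adjacent* if they share a clause.

**Lemma 2 (Satisfiable or balanced).** For each $\eta\in(0,1/2)$, there are constants $D,C_0$, an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to clause systems with $n=O(n_0\log^{C_0}n_0)$ variables, with these properties.

1. Every variable has between $1$ and $D$ neighbors.
2. If the formula is satisfiable, so is the clause system.
3. Otherwise, take any $U'\subseteq U$ with $|U'|\ge\eta n$ and any probability laws $(\mu_u)_{u\in U'}$ on $\Sigma$. Then some clause $(u,A;u',A')$ with $u,u'\in U'$ has $\max\{\mu_u(A),\mu_{u'}(A')\}\le\frac12+\eta$.

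*Proof.* A Label Cover instance is a bipartite graph with a map $\phi_e:\Sigma\to\Sigma'$ on each edge. An assignment of symbols to vertices satisfies $e$ if $\phi_e$ sends the left symbol to the right symbol. Theorem 1.2 of Bafna et al. (2024) maps a formula in polynomial time to such an instance, with constant alphabets and $O(n_0\log^{C_0}n_0)$ edges. If the formula is satisfiable, all edges can be satisfied. Otherwise at most an $\eta^2$ fraction can.

**Construction.** Put $\eta'=\eta/12$. Replace each edge by $\lceil2/\eta'\rceil$ parallel copies, which preserves both properties. Let $U$ be the resulting set of edges. The *cloud* of a vertex is the set of edges at that vertex.

On each cloud, of size $q$ say, place a connected graph of degree $O_\eta(1)$ in which any two disjoint sets of size at least $\eta'q$ are joined by an edge. Such graphs can be built in polynomial time. Start from constant-degree expanders, which are constructible in every size (see Dinur 2007), add loops, and take a fixed power. The expander mixing lemma gives the required property, and loops and repeated edges can then be deleted.

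For adjacent $e,e'$ in a left cloud, include the clauses $(e,S;e',\Sigma\setminus S)$ for all $S\subseteq\Sigma$. For adjacent $e,e'$ in a right cloud, include
$$\big(e,\phi_e^{-1}(S');\ e',\phi_{e'}^{-1}(\Sigma'\setminus S')\big)\qquad\text{for all }S'\subseteq\Sigma'.$$
Property 1 is clear. For property 2, give each edge the symbol of its left endpoint in a satisfying assignment.

**Agreement between neighbors.** Suppose that $U'$ and $(\mu_e)$ violate property 3. For $e\in U'$, define
$$f_e(S)=\mathbf 1\{\mu_e(S)>\tfrac12+\eta\},\qquad h_e(S')=f_e(\phi_e^{-1}(S')).$$
Neither function equals one on both a set and its complement.

Let $e,e'\in U'$ be adjacent in a left cloud. For every $S$, either $f_e(S)=1$ or $f_{e'}(\Sigma\setminus S)=1$. Hence $f_{e'}(S)=1$ implies $f_e(S)=1$. By symmetry $f_e=f_{e'}$, and therefore
$$f_e(S)+f_e(\Sigma\setminus S)=1\qquad\text{for all }S. \tag{4}$$
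In the same way, $h_e=h_{e'}$ when $e,e'\in U'$ are adjacent in a right cloud.

**Large components.** Consider the subgraph induced by $U'$ in a cloud of size $q$. If it has fewer than $3\eta'q$ elements, mark them all. Otherwise it has a component of size at least $\eta'q\ge2$. Indeed, if all components were smaller, some union of them would have size in $[\eta'q,2\eta'q)$ and no edge to the rest. Fewer than $\eta'q$ elements of the subgraph lie outside the large component, and we mark those.

The clouds on each side partition $U$, so at most $6\eta'n=\eta n/2$ elements are marked. The set $U''$ of unmarked elements of $U'$ has size at least $\eta n/2$. On $U''$, the function $f_e$ satisfies (4) and depends only on the left endpoint of $e$. The function $h_e$ depends only on the right endpoint.

**Decoding.** Call $a\in\Sigma$ *pivotal* for $f_e$ if $f_e(S)=0$ and $f_e(S\cup\{a\})=1$ for some $S$. By (4), such an $S$ has $\mu_e(S)<\frac12-\eta$, so $\mu_e(a)>2\eta$. There are thus fewer than $1/(2\eta)$ pivotal symbols. Give each left vertex that meets $U''$ a uniformly random pivotal symbol.

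At a right vertex that meets $U''$, the common function $h$ has $h(\emptyset)=0$ and $h(\Sigma')=1$. Choose $S'$ and $a'$ with $h(S')=0$ and $h(S'\cup\{a'\})=1$, and give the vertex the symbol $a'$.

Let $e\in U''$ be an edge at this vertex. Adding the elements of $\phi_e^{-1}(a')$ one at a time to $\phi_e^{-1}(S')$ changes $f_e$ from zero to one, so one of them is pivotal. Thus $e$ is satisfied with probability greater than $2\eta$. The expected fraction of satisfied edges exceeds $\eta^2$, so the formula is satisfiable. ∎

#### A.3.2 Placing clauses on label pairs

Fix $\eta$ such that $1/\eta\ge12$ is an integer. Take a clause system from Lemma 2. We may assume that $n$ is large.

A *layout* gives each variable one of $\ell$ colors. After padding with variables that occur in no clause, each color class consists of $b$ *groups* of $g$ variables each. The layout also has a set of colored labels, partitioned into *blocks*, with no color repeated in a block. Each clause is placed on two labels of one block that carry the colors of its two variables. No pair of labels carries two clauses. We use two layouts, each with an associated number $\delta$.

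**Sparse layout.** Set $b=g=1$, $\ell=n$ and $\delta=1/2$. Each variable has its own color, and each clause has its own block of two labels. Then $L=\Theta(n)$.

**Dense layout.** Let $b,g$ be positive integers with $bg\le\sqrt{\eta n}/(2D)$, and set
$$\ell=\lfloor n/(bg)\rfloor+D^2(bg+1)+1,\qquad\delta=1/\ell.$$
Color the variables one at a time, maintaining three properties:

- each class has at most $bg$ members;
- variables within distance two have different colors;
- each pair of colors occurs on at most one adjacent pair of variables.

At each step, the first property excludes at most $\lfloor n/(bg)\rfloor$ colors and the second at most $D^2$. For the third, the colored neighbors of the new variable have distinct colors, each already joined to at most $Dbg$ others. Excluding these at most $D^2bg$ colors suffices. A color is therefore always available.

Pad each class to size $bg$. The total number of variables becomes
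$$\ell bg\le n+3D^2(bg)^2\le(1+\eta)n.$$
For each ordered pair $(A,A')$ of subsets of $\Sigma$, create a block with one label of each color. Write each clause as $(u,A;u',A')$ with $u$ having the smaller color, and place it in block $(A,A')$. By the third property, distinct clauses receive distinct pairs. Here $L=4^{|\Sigma|}\ell=\Theta(n/(bg))$.

#### A.3.3 The query instance

For either layout, let $\Gamma=\ell b$ be the number of groups. Note that $\Gamma\ge\sqrt n$. Set
$$T=9b\eta^{-2}\log(1/\delta),\qquad P=\mathrm{Ber}(1-e^{-T/\eta}),\qquad Q=\mathrm{Ber}(e^{-T}),\qquad R=\mathrm{Ber}(\delta).$$
All these probabilities are rational. The prior is uniform and every model has unit cost.

**Group models.** There is a model $(G,\sigma)$ for each group $G$ and each assignment $\sigma:G\to\Sigma$. In a block with no label of the color of $G$, its response law is $R$ under every label. In a block where $y$ has the color of $G$, its law is $P$ under $y$. Under any other label $y'$ of that block, its law is:

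- $Q$, if $\{y,y'\}$ carries no clause;
- $Q$, if $\{y,y'\}$ carries a clause that $\sigma$ satisfies through a variable of $G$;
- $R$, otherwise.

**Address models.** Number the blocks in binary. For each bit position, add a model with law $P$ throughout the blocks whose bit is one, and law $Q$ throughout the others. There are $O(\log n)\le\eta\Gamma$ such models.

Every pair of labels is distinguished by some model, and
$$B\le T/\eta,\qquad K=\Gamma|\Sigma|^g+O(\log n),\qquad\log N=O(g+\log n). \tag{5}$$

**Lemma 3 (The gap).** If the formula is satisfiable, then $V\le V_0:=\dfrac{(1+\eta)\Gamma}{(1-2\eta)T}$. Otherwise $V\ge V_1:=\dfrac{(2-12\eta)\Gamma}{T}$.

*Proof.* Write $w_{PQ}(s)=-\log\sum_\omega P(\omega)^{1-s}Q(\omega)^s$, and similarly for other pairs of laws. At $s=1-\eta$, the sum is at most $e^{-(1-\eta)T}+e^{-T}$. Hence
$$w_{PQ}(1-\eta)\ge(1-\eta)T-\log2\ge(1-2\eta)T. \tag{6}$$
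For all $s\in[0,1]$,
$$w_{PQ}(s)\le sT+\log(1/\delta),\qquad w_{PR}(s)\le\log(1/\delta),\qquad w_{QR}(s)\le2\delta. \tag{7}$$
The first two bounds keep only the term $\omega=1$ and use $P(1)\ge1/2\ge\delta$. The third keeps only $\omega=0$ and uses $Q(0),R(0)\ge1-\delta$.

**Satisfiable case.** Extend a satisfying assignment $\sigma$ arbitrarily to the padding. Put weight one on each model $(G,\sigma|_G)$ and on each address model. The total weight is at most $(1+\eta)\Gamma$.

Every pair of labels receives the laws $P$ and $Q$, in some order, from a selected model. For labels in different blocks, an address model does this. For a pair in one block with no clause, any group of either color does it. For a pair with a clause, the group of a satisfying variable does it. By (6), every $E_p$ is at least $(1-2\eta)T$, so $V\le V_0$.

**Unsatisfiable case.** Let $x\ge0$ satisfy $\|x\|_1\le(2-12\eta)\Gamma$. It suffices to find a pair with $E_p(x)<T$.

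Let $X_G=\sum_\sigma x_{G,\sigma}$ be the weight of group $G$. The weight of a color is the total weight of its groups. By Markov's inequality, at least a $3\eta$ fraction of the groups have weight at most $2-6\eta$. At most an $\eta$ fraction of the colors have weight above $2b/\eta$, and at most an $\eta$ fraction of the variables are padding. All groups have equal size, as do all color classes. Hence there is a set $U'$ of at least $\eta n$ original variables whose groups have weight at most $2-6\eta$ and whose colors have weight at most $2b/\eta$.

For $u\in U'$ in group $G$, define
$$\mu_u(a)=X_G^{-1}\sum_{\sigma:\,\sigma(u)=a}x_{G,\sigma},$$
choosing $\mu_u$ arbitrarily if $X_G=0$. Take the clause $(u,A;u',A')$ provided by Lemma 2. Let $p=(y,y')$ be its pair, where $y$ has the color of $u$. We bound $W_p(x;s)$ using (7).

- Models with the color of $u$ give the pair the laws $(P,Q)$ or $(P,R)$. Those giving $(P,Q)$ have total weight $X_G\mu_u(A)\le(2-6\eta)(\frac12+\eta)\le1-\eta$. This color contributes at most $(1-\eta)sT+(2b/\eta)\log(1/\delta)$.
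- Symmetrically, the color of $u'$ contributes at most $(1-\eta)(1-s)T+(2b/\eta)\log(1/\delta)$.
- Other group models give both labels laws in $\{Q,R\}$. In the dense layout, they contribute at most $2\delta\|x\|_1\le4b$. In the sparse layout, they give both labels the law $R$ and contribute nothing.
- Address models are constant on blocks and contribute nothing.

Thus, for every $s$,
$$W_p(x;s)\le(1-\eta)T+\frac{8b}\eta\log\frac1\delta=\Big(1-\frac\eta9\Big)T<T.\qquad∎$$

#### A.3.4 Completing the proof

Choose $\eta$ so small that the constant $V_1/V_0=(2-12\eta)(1-2\eta)/(1+\eta)$ exceeds $\rho$. Run the supposed $\rho$-approximation on the instance, with $\tau\ge N^3$ above its threshold and polynomial in $N+e^B$.

Since $K,B,\lambda=O(N)$, Proposition 1 and Lemma 3 show that the returned cost is at most $(1+o(1))\rho\tau V_0$ if the formula is satisfiable. It is at least $(1-o(1))\tau V_1$ otherwise. The cost therefore decides satisfiability. By (5) and $b,g\le\sqrt n$, building the instance from the clause system and all factors polynomial in $N$ and $\tau$ take time $\exp(O(\sqrt n\log n))$.

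**Part (a).** Put $\gamma'=\theta-1-\beta\in[0,\gamma]$. Use the dense layout with
$$b=\lceil an^{\beta/\theta}\rceil,\qquad g=\lceil an^{\gamma'/\theta}\rceil,$$
where $a>0$ is a small rational constant. Since $(\beta+\gamma')/\theta=1-1/\theta\le1/2$, the condition on $bg$ holds for large $n$. We obtain $L=\Theta(n^{1/\theta})$, $b=O(L^\beta)$ and $g=O(L^{\gamma'})$. By (5), the instance lies in the stated class once $C$ is large. Also, $L^\theta/\log^CL=O(n/\log^Cn)$.

**Part (b).** Use the same instance with $\gamma=1-\beta$. Then $L=\Theta(\sqrt n)$ and $\log N=O(L^{1-\beta}\log L)$. The logarithm of the stated time bound is $O(n/\log^{C-1}n)$.

**Part (c).** Use the sparse layout. Then $B=O(1)$, $L=\Theta(n)$ and $K=O(L)$.

In each case, satisfiability is decided in time $\mathrm{poly}(n_0)+\exp(O(n/\log^{C-1}n))$. For $C>C_0+1$ this is $2^{o(n_0)}$, contradicting ETH. ∎

## B Proofs for Section 4

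In the proofs of Theorems 2–4, we take $\varepsilon=1/k$ for an integer $k\ge8$ and establish accuracy $O(\varepsilon)$. Rescaling $\varepsilon$ gives the stated results.

### B.1 Proof of Theorem 2

Let $x$ be optimal in (2), and discard the models with $x_m=0$. Let $s_p$ maximize $W_p(x;\cdot)$.

**Comparison with a quadratic form.** Put $h_{m,p}=1-e^{-w_{m,p}(1/2)}$. For $w\ge0$, we have $w/(1+w)\le1-e^{-w}\le w$. Lemma 1 therefore gives
$$h_{m,p}\le w_{m,p}(1/2),\qquad w_{m,p}(s)\le2(1+B/2)h_{m,p}\le3Bh_{m,p}. \tag{8}$$

Let $H_m$ be the $L\times L$ Gram matrix of the vectors $\sqrt{p_m(\cdot\mid y)}$. For $p=(y,y')$ and standard basis vectors $e_y$,
$$h_{m,p}=\tfrac12(e_y-e_{y'})^\top H_m(e_y-e_{y'}).$$
Set $H=\sum_mx_mH_m$ and $\nu_m=x_m\operatorname{tr}(H^+H_m)$, where $H^+$ is the pseudoinverse. Then $\sum_m\nu_m=\operatorname{rank}H\le L$.

The positive semidefinite matrix $(H^+)^{1/2}x_mH_m(H^+)^{1/2}$ has trace $\nu_m$, and the range of $H_m$ lies in that of $H$. Hence $x_mH_m\preceq\nu_mH$. With (8), this gives
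$$x_mw_{m,p}(s_p)\le3B\nu_m\sum_{m'}x_{m'}h_{m',p}\le3B\nu_mE_p(x). \tag{9}$$

**Sampling.** Draw $j=\lceil24k^2BL\log L\rceil$ models independently with probabilities
$$q_m=\frac12\Big(\frac{\nu_m}{\operatorname{rank}H}+\frac{c_mx_m}V\Big).$$
Starting from $z=0$, add $x_m/(jq_m)$ to $z_m$ each time $m$ is drawn.

By (9), the ratio $W_p(z;s_p)/E_p(x)$ is an average of $j$ independent variables in $[0,6BL]$ with mean one. By the multiplicative Chernoff bound, it falls below $1-\varepsilon$ with probability at most $\exp(-\varepsilon^2j/(12BL))\le L^{-2}$. Similarly, $c\cdot z/V$ is an average of variables in $[0,2]$ with mean one. It exceeds $1+\varepsilon$ with probability at most $\exp(-\varepsilon^2j/6)<1/2$.

There are fewer than $L^2/2$ pairs. Hence some $z$ with at most $j$ nonzero entries satisfies
$$c\cdot z\le(1+\varepsilon)V,\qquad E_p(z)\ge1-\varepsilon\quad\text{for all }p. \tag{10}$$
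The allocation $z/(1-\varepsilon)$ proves the theorem. ∎

### B.2 Proof of Proposition 2

Split the labels into blocks of size $\ell$. For each pair in a block, create a unit-cost model with laws $\mathrm{Ber}(1-e^{-B})$ and $\mathrm{Ber}(e^{-B})$ under its two labels, and $\mathrm{Ber}(1/2)$ under all others. Add $\lceil\log_2(L/\ell)\rceil\le L/2$ unit-cost address models as in Appendix A.3.3, using the first two laws.

These two laws have $w(1/2)\ge B/2-\log2\ge B/4$. Putting weight $4/B$ on every model shows that $V\le2L\ell/B$.

Now let $x$ be admissible with fewer than $L(\ell-1)/4$ nonzero entries. More than $L(\ell-1)/4$ pairs within blocks have zero weight on their own model. A pair model affects only $2(\ell-2)$ other pairs within blocks, each by at most $\log2$ per unit of weight. Address models affect none. Summing the constraints of the omitted pairs gives
$$2(\ell-2)\log2\cdot\|x\|_1\ge L(\ell-1)/4.$$
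Therefore $\|x\|_1\ge L/6\ge BV/(12\ell)$. ∎

### B.3 Proof of Theorem 3

Set $t=4\lceil B\rceil k^2$. We first show that the Chernoff affinities of any $L$ laws have a short approximate description.

**Lemma 4 (Affinity sketch).** Fix $s\in S_k$. Any probability laws $P_1,\dots,P_L$ that are positive on a finite set can be encoded by a string of $e^{O(kt)}L\log L$ bits. From this string, a decoder that does not know the laws computes every affinity $\sum_\omega P_y(\omega)^{1-s}P_{y'}(\omega)^s$ to within $0.8e^{-t}$.

*Proof.* Put $\Delta=2k(t+2)$. Define vectors indexed by $(\omega,i)$, with $i\in\mathbb Z$:
$$u_y(\omega,i)=P_y(\omega)^{1-s}e^{(s-1/2)i}\,\mathbf 1\{i=\lfloor\log P_y(\omega)\rfloor\},$$
$$v_y(\omega,i)=P_y(\omega)^{s}e^{(1/2-s)i}\,\mathbf 1\{|i-\log P_y(\omega)|\le\Delta+1\}.$$
The square of each nonzero entry is at most $P_y(\omega)e^{|i-\log P_y(\omega)|}$. Thus $\|u_y\|_2^2\le e$ and $\|v_y\|_2^2\le(2\Delta+3)e^{\Delta+1}$.

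The inner product $\langle u_y,v_{y'}\rangle$ equals the affinity with some terms omitted. Each omitted $\omega$ has $|\log(P_y(\omega)/P_{y'}(\omega))|>\Delta$. Since $\min\{s,1-s\}\ge1/(2k)$, its term is at most $(P_y(\omega)+P_{y'}(\omega))e^{-t-2}$. The omitted terms total at most $2e^{-t-2}$.

Choose an integer $\kappa=e^{O(kt)}$, depending only on $k$ and $t$, that bounds all the norms. Give all vectors norm exactly $\kappa$ by using one extra coordinate for the $u_y$ and another for the $v_y$. This preserves the inner products $\langle u_y,v_{y'}\rangle$.

Record the signs of the $2L$ vectors along $d$ independent Gaussian directions. Two vectors at angle $\varphi$ receive different signs with probability $\varphi/\pi$. By Hoeffding's inequality and a union bound, for some $d=O(\kappa^4e^{2t}\log L)$ there are directions for which every observed fraction $f$ of differing signs is within $e^{-t}/(2\pi\kappa^2)$ of its mean. The estimate $\kappa^2\cos(\pi f)$ is then within $e^{-t}/2$ of the inner product.

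The string has $2Ld$ bits, and the total error is at most $(2e^{-2}+\frac12)e^{-t}<0.8e^{-t}$. ∎

**From allocations to plans.** Let $x$ be admissible. Draw a plan $r$ with independent entries $r_m\sim\mathrm{Poisson}(tx_m)$. Fix a pair $p$ and $s\in S_k$, and write $W=W_p(x;s)$ and $Z=W_p(r;s)/t$. Then $\mathbb EZ=W$ and
$$\mathrm{Var}\,Z=\frac1t\sum_mx_mw_{m,p}(s)^2\le\frac{BW}t\le\frac{\varepsilon^2W}4.$$
Call $r$ *accurate* for $(p,s)$ if $|Z-W|\le\varepsilon\sqrt W$. By Chebyshev's inequality, this has probability at least $3/4$. By Hoeffding's inequality and a union bound, there is an odd number $J=O(\log(Lk))$ of plans such that, for every $(p,s)$, a majority of them are accurate.

**Encoding.** For each of these plans and each $s\in S_k$, apply Lemma 4 to the $L$ joint laws of the responses. By independence, the affinity of pair $p$ is $e^{-tZ}$. The concatenated strings have length
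$$J\,|S_k|\,e^{O(kt)}L\log L=e^{O(B/\varepsilon^3)}L\log^2L.$$

**Decoding.** Put $\xi=e^{-(1-2\varepsilon)t}\ge e^{-t}$. A plan *votes* for $(p,s)$ if the decoded affinity is at most $2\xi$. By Lemma 4:

- if $Z\ge1-2\varepsilon$, the plan votes for $(p,s)$;
- if the plan votes for $(p,s)$, then $e^{-tZ}\le3\xi$, so $Z\ge1-3\varepsilon$.

Both statements remain true if the comparison is computed with error at most $0.1e^{-t}$. For each pair, the decoder selects a tilt that wins a majority of the votes, or $1/2$ if none does.

By Lemma 1, each pair has some $s\in S_k$ with $W\ge1-\varepsilon$. For that tilt, every accurate plan has $Z\ge W-\varepsilon\sqrt W\ge1-2\varepsilon$, so the tilt wins a majority. Conversely, any tilt that wins a majority receives a vote from an accurate plan. It then satisfies $W+\varepsilon\sqrt W\ge1-3\varepsilon$, which implies $W\ge1-4\varepsilon$.

The decoder uses only the string and the parameters $L$, $k$ and $t$. Let $\mathcal F$ consist of its outputs on all strings of the stated length. ∎

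### B.4 Proof of Theorem 4

Every allocation produced by one of the searches is admissible. We show that each search finds one of cost $(1+O(\varepsilon))V$.

**Full grid.** Let $x$ be optimal in (2). By Lemma 1, $x/(1-\varepsilon)$ is feasible for one of the $(2k-1)^{L(L-1)/2}$ linear programs.

**Short list.** By Theorem 3, the same holds for one of the $|\mathcal F|$ linear programs.

**Sparse allocations.** Take $z$ and $j$ from (10), and put $n_m=\lceil jk\,c_mz_m/(c\cdot z)\rceil$. Then $\sum_mn_m\le j(k+1)$, so this vector is enumerated. The allocation $x'_m=n_m/c_m$ costs at most $j(k+1)$ and dominates $jkz/(c\cdot z)$. By (10) and Lemma 1, its cost after normalization is at most
$$\frac{j(k+1)\,c\cdot z}{jk(1-\varepsilon)^2}\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^2}V.$$
The number of enumerated vectors is at most $(K+1)^{j(k+1)}=\exp(O(\varepsilon^{-3}BL\log L\log K))$.

**Precision.** For $s\in S_k$, the weight $w_{m,p}(s)$ is zero exactly when the two response laws agree. Otherwise concavity gives $w_{m,p}(s)\ge w_{m,p}(1/2)/k\ge h_{m,p}/k\ge2^{-O(N)}/k$. Rational lower bounds within a factor $1-\varepsilon$ of all the weights can thus be computed in time polynomial in $N$ and $k$. Using them preserves admissibility and loses a factor $1+O(\varepsilon)$. Likewise, $\tau+\lambda$ may be replaced by a rational upper bound within a factor $1+\varepsilon$. This establishes the running time.

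**Cost of the plan.** By Proposition 1, the returned plan is surrogate-feasible, and the ratio of its cost to $\mathrm{OPT}$ is at most
$$\frac{(1+O(\varepsilon))(\tau+\lambda)+Bc_\Sigma/c_{\min}}{\tau-6\sqrt{B\tau}}.$$
Under the stated condition on $\tau$, this ratio is $1+O(\varepsilon)$. ∎
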